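# Kernel Penalties for ℓ₁-norm Short-and-sparse Blind Deconvolution: A Logarithmic Barrier to Worst-case Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Ji showed that an $\ell_1$ signal penalty, combined with a squared $\ell_2$ kernel penalty, recovers a non-negative kernel from well-separated point sources. We ask how far a different kernel penalty can improve their model. We consider 1D kernels of length $k$, sufficiently long signals, and worst-case noise of relative $\ell_1$ size $\epsilon$. The kernel error is measured in $\ell_1$, up to a shift. The data determine the kernel to within $4\epsilon$, yet the original model breaks down at noise of order exactly $k^{-2/3}$. An $\ell_p$ penalty with $p=1+1/\log k$ raises the tolerance to order $1/\log k$. Our main result is that no kernel penalty, convex or not, does much better. For every penalty there is a two-source instance, with noise $O(\log\log k/\log k)$, on which each global minimizer either has kernel error above $1/10$ or more than doubles the $\ell_1$ norm of the signal. For guarantees that cover every feasible pair costing no more than the truth, the order $1/\log k$ is sharp.

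**Key words.** Blind deconvolution, $\ell_1$ regularization, short-and-sparse structure, lower bounds

**AMS subject classifications.** 94A12, 94A08, 43A20

## 1. Introduction.

In short-and-sparse (SaS) blind deconvolution, one observes a noisy version $b$ of a circular convolution $a_0\otimes x_0$. The signal $x_0\in\mathbb R^n$ is sparse, and the kernel belongs to
$$\Omega_k=\{a\ge 0:\ \|a\|_1=1,\ \operatorname{supp}a\subset\{0,\dots,k-1\}\}.$$
A common approach is to solve
$$\min_{(a,x)\in\mathcal F_b^\epsilon}\ \|x\|_1+\psi(a),\qquad \mathcal F_b^\epsilon=\{(a,x)\in\Omega_k\times\mathbb R^n:\ \|b-a\otimes x\|_1\le\epsilon\}.\tag{1.1}$$
Blurring never increases the $\ell_1$ norm of a signal, so it falls to the kernel penalty $\psi$ to rule out kernels that are too sharp.

Wang, Li and Ji [12] analyzed the choice
$$\psi(a)=\nu\|a\|_2^2,\qquad \nu=\frac{\|x_0\|_1}{2\|a_0\|_2^2}.\tag{1.2}$$
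For well-separated sources they proved exact recovery without noise. With noise, they bounded the correlation between the true and estimated kernels from below by
$$1-\frac{\|a_0\|_\infty}{\|a_0\|_2^2}\,\frac{2\epsilon}{\|x_0\|_1}.\tag{1.3}$$

Correlation is insensitive to a wide, faint part of a kernel, even if that part holds half of the mass. We therefore study the error
$$d(a_0,a)=\min_j\|a_0-S_ja\|_1,$$
where $S_j$ is the shift by $j$. After alignment, this is the distance between the two blur operators acting on $\ell_1$ or on $\ell_\infty$. It also uses the norm in which (1.1) normalizes the kernel and measures the noise. Our question is how much noise the model (1.1) tolerates under the best possible $\psi$.

**Notations.** The Dirac delta is $\delta$, logarithms are natural, and $C,c_0$ denote positive absolute constants that may differ between statements. Throughout, $k\ge3$ and $n\ge4k$. We also convolve finitely supported vectors on $\mathbb Z$ and $\mathbb Z^D$. To *fold* a vector on $\mathbb Z$ modulo $P$ is to sum it over each residue class. Folding respects convolution and does not increase the $\ell_1$ norm.

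**Organization.** Section 1.1 discusses earlier work, Section 1.2 states the results, and Section 1.3 relates them to region selection. Section 2 contains the proofs, and Section 3 concludes.

### 1.1. Related works.

Levin *et al.* [8] explained why sparse image priors tend to prefer the no-blur solution; see also Perrone and Favaro [10]. Benichoux, Vincent and Gribonval [2] proved that a large family of shift-invariant, sparsity-promoting costs has only trivial global minima. These are the closest negative results to ours, and we use their observation that blur can be moved into the signal at no cost. They do not exclude penalties that reward wide kernels, and [12] shows that such a penalty succeeds without noise. Jin, Roth and Favaro [5] used $\ell_p$ normalizations of the kernel for the same purpose. Our lower bounds apply to all kernel penalties, including those that give exact noiseless recovery.

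Kuo *et al.* [7] and Sun and Donoho [11] proved recovery for other formulations, with random signals and conditions on the kernel. Krahmer and Stöger [6] found dimension-dependent instability under adversarial noise for nuclear-norm minimization in a subspace model. Choudhary and Mitra [3] constructed sparse instances that are not identifiable. In our instances the data do determine the kernel, and the loss comes from the objective.

One step of our argument is related to the Wiener–Pitt phenomenon [13] and its quantitative form, the invisible spectrum of Nikolski [9]. From the theory of measure algebras [4] we borrow the idea of testing a measure on independent points against generalized characters. Lemma 2.4 gives a finite version that survives perturbations of constant $\ell_1$ size.

### 1.2. Main results.

Following [12], a signal is *signed $2k$-separable* if its non-zero entries are at cyclic distance at least $k$, and those of equal sign are at distance at least $2k$. We normalize $\|x_0\|_1=1$, so that $\epsilon$ is the relative noise level.

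**Definition 1.1.** An *$\epsilon$-instance* consists of $a_0\in\Omega_k$, a signed $2k$-separable $x_0$ with $\|x_0\|_1=1$, and data $b$ with $\|b-a_0\otimes x_0\|_1\le\epsilon$. A pair in $\mathcal F_b^\epsilon$ is *competitive* if its cost in (1.1) is at most that of $(a_0,x_0)$.

Every global minimizer is competitive, and this is the only property of minimizers used to prove (1.3) in [12]. We first find the noise tolerance of their model.

**Theorem 1.2 (Squared $\ell_2$ penalty).** *Let $\psi$ be given by (1.2).*

*(i) In every $\epsilon$-instance, every competitive pair satisfies $d(a_0,a)\le12(k^2\epsilon^3)^{1/5}$.*

*(ii) If $Ck^{-2/3}\le\epsilon\le c_0$ and $n\ge Ck/\epsilon$, there is an $\epsilon$-instance with $x_0=\delta$ in which every global minimizer satisfies $d(a_0,a)>1/3$.*

A different penalty tolerates much more noise, and its weight needs no knowledge of $a_0$.

**Theorem 1.3 ($\ell_p$ penalty).** *Let $\psi(a)=\frac12\|a\|_p$ with $p=1+1/\log k$. In every $\epsilon$-instance, every competitive pair satisfies*
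$$d(a_0,a)\le22\sqrt{\epsilon\log k},\qquad \big|\|x\|_1-1\big|\le2\epsilon.$$

One might hope to remove the logarithm with a still better penalty, perhaps a learned one. Our main theorem rules this out.

**Theorem 1.4 (Arbitrary penalty, global minimizers).** *Let $0<\epsilon\le1/8$ and $B\ge2$, and suppose*
$$\log k\ge\frac C\epsilon\log\frac B\epsilon,\qquad n\ge\frac{CBk}{\epsilon}.$$
*For every function $\psi:\Omega_k\to[0,\infty)$ there is an $\epsilon$-instance, with two positive sources at distance $\lfloor n/2\rfloor$, in which every feasible pair satisfying*
$$d(a_0,a)\le\tfrac1{10}\quad\text{and}\quad\|x\|_1\le B\tag{1.4}$$
*costs at least $\epsilon/4$ more than the infimum of (1.1). In particular, no global minimizer satisfies (1.4).*

For fixed $B$ and large $k$, the condition on $k$ holds with $\epsilon=O(\log\log k/\log k)$.

*Remark 1.5.* The instance comes from a finite list that does not depend on $\psi$. All instances in the list share $x_0$, and their kernels are rearrangements of one another. The theorem therefore allows $\psi$ to carry a weight depending on $x_0$ and on the norms $\|a_0\|_q$, as in (1.2). If $\psi(a_0)\le B-1$, then every minimizer has $\|x\|_1\le B$, so its kernel error exceeds $1/10$.

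For competitive pairs, the factor $\log\log k$ can be removed, and the square root in Theorem 1.3 is nearly necessary.

**Theorem 1.6 (Arbitrary penalty, competitive pairs).** *Let $k\ge C$ and $k^{-1/6}\le\epsilon\le1/\log k$, and put $\tau=\epsilon\log k$. For every $\psi:\Omega_k\to\mathbb R$ there is an instance with $x_0=\delta$ and $b=a_0$, and a pair $(a,x)\in\mathcal F_b^\epsilon$, such that*
$$\psi(a)\le\psi(a_0),\qquad\|x\|_1<1,\qquad d(a_0,a)\ge c_0\sqrt{\frac{\tau}{\log(e/\tau)}}.$$

This pair beats the truth whatever non-negative weight multiplies $\psi$.

### 1.3. Implications for region selection.

These lower bounds are not caused by a lack of information.

**Proposition 1.7.** *Let $a,a_0\in\Omega_k$, and let $x,x_0$ be signed $2k$-separable with $\|x_0\|_1=1$. Then $d(a_0,a)\le2\|a\otimes x-a_0\otimes x_0\|_1$.*

Thus imposing separability as a constraint gives error at most $4\epsilon$ for every $k$. Moreover, in the instances of Theorems 1.2(ii) and 1.4, the window at the origin contains an exact multiple of $a_0$. Keeping only that window recovers the kernel. On these instances, selecting the right region, as advocated in [12], achieves what redesigning $\psi$ cannot guarantee.

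## 2. Main body.

We begin with some common tools, then treat the two specific penalties, and finally prove the lower bounds for arbitrary penalties. We write $L=\lfloor n/2\rfloor$.

### 2.1. Separable signals and distant sources.

*Proof of Proposition 1.7.* By $k$-separation, the positive and negative parts of $a\otimes x$ are the convolutions of $a$ with those of $x$, and likewise for $a_0\otimes x_0$. The $\ell_1$ distance is additive over these two parts. It suffices to prove
$$\|x_0\|_1\,d(a_0,a)\le2\|a\otimes x-a_0\otimes x_0\|_1$$
for non-negative signals whose sources are $2k$ apart.

Attach the window $[j,j+k)$ to a source at $j$. Each window of $x_0$ meets at most one window of $x$, and conversely. Hence the windows of $x_0$, each joined to the window it meets, form disjoint sets. On such a set the two convolutions are $\alpha S_ja_0$ and $\beta S_ia$, where $\alpha=x_0[j]$ and possibly $\beta=0$. Then
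$$\alpha\,d(a_0,a)\le\|\alpha S_ja_0-\beta S_ia\|_1+|\alpha-\beta|\le2\|\alpha S_ja_0-\beta S_ia\|_1.$$
Sum over $j$. ∎

The next lemma is the test-vector argument of [12], with a general $g$ in place of $a_0$.

**Lemma 2.1.** *Let $(a,x)$ be feasible for an $\epsilon$-instance, and let $g\ge0$ be supported in $[0,k)$. Put $\gamma_i=\operatorname{sign}(x[i])\langle g\otimes\operatorname{sign}(x_0),S_ia\rangle$. Then*
$$\|x\|_1\ge1-2\epsilon,\qquad\sum_i|x[i]|\,\gamma_i\ge\langle g,a_0\rangle-2\epsilon\|g\|_\infty.$$
*If $\gamma_i>0$, there is a $j$ with $x_0[j]\,x[i]>0$ and $\gamma_i\le\langle g,S_{i-j}a\rangle$.*

*Proof.* Let $G=g\otimes\operatorname{sign}(x_0)$. Separation gives $\|a_0\otimes x_0\|_1=1$, $\|G\|_\infty=\|g\|_\infty$ and $\langle G,a_0\otimes x_0\rangle=\langle g,a_0\rangle$. Both inequalities now follow from $\|a\otimes x-a_0\otimes x_0\|_1\le2\epsilon$. The support of $S_ia$ meets at most one copy of $g$ in $G$ with the sign of $x[i]$. Copies of the other sign only decrease $\gamma_i$. ∎

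**Lemma 2.2.** *Let $n\ge24k$ and $b=y_1+S_Ly_2$, with $y_1,y_2$ supported in $[0,k)$. Let $c$ be a probability vector supported in $[-2k,2k]$, and let $x\in\mathbb R^n$. There are finitely supported $x_1,x_2$ on $\mathbb Z$ with $\|x_1\|_1+\|x_2\|_1=\|x\|_1$ such that the residuals $e_i=\|y_i-c\otimes x_i\|_1$, computed on $\mathbb Z$, satisfy*
$$e_1+e_2\le\|b-c\otimes x\|_1+20k\|x\|_1/n.$$

*Proof.* Choose a $(5/n)$-Lipschitz function $\chi:\mathbb Z_n\to[0,1]$ that equals $1$ within distance $n/8$ of $0$ and vanishes within distance $n/8$ of $L$. Set $x_1=\chi x$ and $x_2=S_{-L}((1-\chi)x)$. The Lipschitz bound gives
$$\|c\otimes(\chi x)-\chi(c\otimes x)\|_1\le10k\|x\|_1/n,$$
and the same holds for $1-\chi$. Since $\chi b=y_1$ and $(1-\chi)b=S_Ly_2$, the inequality follows on $\mathbb Z_n$. The vectors $x_1$ and $x_2$ vanish within distance $3k$ of $L$ and $-L$, respectively. Cutting the circle at these points identifies each residual with one on $\mathbb Z$. ∎

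We apply this lemma after *aligning* a pair $(a,x)$ with $d(a_0,a)<2$. The best shift $j$ makes the supports meet, so we may take $|j|<k$. We then replace $(a,x)$ by $(c,S_{-j}x)$, where $c=S_ja$.

Finally, for a finitely supported $y$ on $\mathbb Z$ and an integer $h\ne0$,
$$\|y-S_hy\|_1\ge2\|y\|_\infty.\tag{2.1}$$
This follows by telescoping in steps of $h$ on both sides of a largest entry.

### 2.2. Model (1.1) with the squared $\ell_2$ penalty.

Write $R=\|x\|_1$ and $r=\|a\|_2/\|a_0\|_2$. The cost of $(a,x)$ is $R+r^2/2$, and the truth costs $3/2$.

*Proof of Theorem 1.2(i).* The bound is trivial for $\epsilon>1/4$, so assume $\epsilon\le1/4$. Then $1/2\le R\le3/2$. Competitiveness gives $R+r\le2-(r-1)^2/2$, and hence $Rr\le1-(r-1)^2/4$.

Put $\mu=\|a_0\|_\infty$ and $A=\|a_0\|_2^2$, so that $\mu^2\le A\le\mu$. Apply Lemma 2.1 with $g=a_0$. We have $\gamma_i\le Ar$ and
$$\sum_i|x[i]|(Ar-\gamma_i)+\frac A4(r-1)^2\le2\mu\epsilon.$$
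The numbers $E_i=\|a\|_2^2+A-2\gamma_i=A(r-1)^2+2(Ar-\gamma_i)$ are therefore non-negative, and
$$\sum_i|x[i]|E_i\le12\mu\epsilon.\tag{2.2}$$
By Lemma 2.1, $E_i\ge\min_s\|S_sa-a_0\|_2^2$; when $\gamma_i\le0$ this follows from non-negativity of the kernels. Using $R\ge1/2$ and Cauchy–Schwarz on at most $2k$ entries, we obtain
$$d(a_0,a)\le\sqrt{48k\mu\epsilon}.\tag{2.3}$$

For a second bound, call $i$ *good* if $E_i<\mu^3/4$. Then $\gamma_i>0$, so some source $j$ with the sign of $x[i]$ satisfies $\|S_{i-j}a-a_0\|_2<\mu^{3/2}/2$. On the other hand, (2.1) applied to the entrywise square of $a_0$ gives
$$2\mu^2\le2\sqrt A\,\|a_0-S_ha_0\|_2\qquad(h\ne0).$$
Thus $\|a_0-S_ha_0\|_2\ge\mu^{3/2}$. This also holds for non-zero cyclic shifts, since $n\ge2k$. By the triangle inequality, all good indices have the same offset $i-j$.

The restriction of $x$ to the good indices is therefore signed $2k$-separable. By (2.2), the remainder has $\ell_1$ norm at most $48\epsilon/\mu^2$. Proposition 1.7 gives
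$$d(a_0,a)\le2(2\epsilon+48\epsilon/\mu^2)\le100\epsilon/\mu^2.\tag{2.4}$$
Multiplying the $4/5$ power of (2.3) by the $1/5$ power of (2.4) proves the claim. ∎

*Proof of Theorem 1.2(ii).* Let $\beta>0$ be a small absolute constant, to be fixed last. Implied constants below do not depend on $\beta$. Let $\ell$ be the least even integer above $(\beta\epsilon)^{-1/2}$. With suitable $C$ and $c_0$, the hypotheses give
$$\ell^{-2}+\ell/k+k/n=O(\beta\epsilon),\qquad\epsilon\ell=O(\beta).$$

Let $h$ be the self-convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. Let $g$ be uniform on the even integers in $[2\ell,k-2]$. Define
$$v=\tfrac12(h+g),\quad w=\tfrac12(\delta+S_1\delta),\quad a_0=v\otimes w,\quad b=a_0+\epsilon S_Lv.$$
We have $\|h\|_2^2=(2\ell^2+1)/(3\ell^3)$, $\|h-S_1h\|_2^2=2/\ell^3$ and $\|g\|_2^2=O(1/k)$. Since $\|a_0\|_2^2=\|v\|_2^2-\frac14\|v-S_1v\|_2^2$, both $\|v\|_2^2$ and $\|a_0\|_2^2$ are $(1+O(\beta\epsilon))/(6\ell)$. Also $\|a_0\|_\infty\le\|v\|_\infty=v[\ell-1]=1/(2\ell)$.

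The pair
$$a=(1+\epsilon)v-\epsilon S_{\ell-1}\delta,\qquad x=\frac{w+\epsilon S_L\delta}{1+\epsilon}$$
has $a\in\Omega_k$ and residual $\epsilon$. It satisfies $R=1$ and $r^2=1-4\epsilon+O(\beta\epsilon)$. The optimal cost is thus at most
$$\tfrac32-2\epsilon+O(\beta\epsilon).\tag{2.5}$$

Suppose a minimizer has $d(a_0,a)\le1/3$. Align it and apply Lemma 2.2 with $y_1=a_0$ and $y_2=\epsilon v$. As $R\le3/2$, we get $e_1+e_2\le\epsilon+O(\beta\epsilon)$. Pairing $c\otimes x_1$ with $a_0$ gives $r\|x_1\|_1\ge1-3e_1-O(\beta\epsilon)$. Hence
$$\|x_1\|_1+\frac{r^2}2\ge2\sqrt{r\|x_1\|_1}-\frac12\ge\frac32-3e_1-O(\beta\epsilon).$$

The alternating sum $\sum_s(-1)^sy[s]$ is multiplicative under convolution. It equals $1/2$ for $v$ and $0$ for $a_0$, so its modulus is at most $1/3$ for $c$. Therefore $e_2\ge\epsilon/2-\|x_2\|_1/3$. The minimizer then costs at least
$$\tfrac32-3(e_1+e_2)+\tfrac32\epsilon-O(\beta\epsilon)\ge\tfrac32-\tfrac32\epsilon-O(\beta\epsilon).$$
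For small $\beta$ this contradicts (2.5). ∎

*Remark 2.3.* In this example $\|a_0\|_\infty/\|a_0\|_2^2$ is about $3$, so (1.3) guarantees correlation at least $1-7\epsilon$. The correlation can thus tend to $1$ while the $\ell_1$ error stays above $1/3$.

### 2.3. Model (1.1) with the $\ell_p$ penalty.

We use the uniform convexity inequality of Ball, Carlen and Lieb [1]: for $1<p\le2$,
$$\Big\|\frac{y+y'}2\Big\|_p^2+(p-1)\Big\|\frac{y-y'}2\Big\|_p^2\le\frac{\|y\|_p^2+\|y'\|_p^2}2.\tag{2.6}$$

*Proof of Theorem 1.3.* Put $\alpha_0=\|a_0\|_p$, $\alpha=\|a\|_p$ and $R=\|x\|_1$. Then $\alpha,\alpha_0\le1$. The vector $g=(a_0/\alpha_0)^{p-1}$ has unit norm in the dual of $\ell_p$, and satisfies $\|g\|_\infty\le1$ and $\langle g,a_0\rangle=\alpha_0$.

Let $c$ be a shift of $a$ maximizing $M=\langle g,c\rangle$, so that $0\le M\le\alpha$. Lemma 2.1 and competitiveness give
$$RM\ge\alpha_0-2\epsilon,\qquad1-2\epsilon\le R\le1+\tfrac12(\alpha_0-\alpha).$$
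The second relation gives $\alpha-\alpha_0\le4\epsilon$. If $\alpha\le\alpha_0$, then $\alpha_0-2\epsilon\le R\alpha\le\alpha+\frac12(\alpha_0-\alpha)$, so $\alpha_0-\alpha\le4\epsilon$. In either case, $|R-1|\le2\epsilon$ and $M\ge\alpha_0-4\epsilon$.

Pairing with $g$ now gives $\|(a_0+c)/2\|_p\ge\alpha_0-2\epsilon$, so the square of this norm is at least $\alpha_0^2-4\epsilon$. Also $(\alpha_0^2+\alpha^2)/2\le\alpha_0^2+4\epsilon$. By (2.6),
$$\|a_0-c\|_p^2\le32\epsilon\log k.$$
The vector $a_0-c$ has at most $2k$ non-zero entries, and $(2k)^{1-1/p}\le\sqrt2\,e$. Hölder's inequality gives $\|a_0-c\|_1\le8e\sqrt{\epsilon\log k}$. ∎

### 2.4. Model (1.1) with an arbitrary penalty: global minimizers.

We construct a cycle of instances with the following property. Any pair satisfying (1.4) in one instance yields a cheaper feasible pair, with the same kernel, in the next. The penalty cancels in this comparison, and the optimal cost cannot decrease all the way around a cycle.

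The difficulty is that an estimated kernel may contain a small extra component, which a signed signal can amplify to fit the noise. The next lemma prevents this.

**Lemma 2.4.** *Let $K\ge1$, $J=\lceil10\log(4000K)\rceil$ and $D=20J$, and let $P>6^D$ be prime. There are distinct non-zero $g_1,\dots,g_D\in\mathbb Z_P$ with the following property. Let $u$ be uniform on these points, and let $w=\frac14\delta+\frac34u$. If $\|c-w\|_1\le1/10$ and $\|x\|_1\le K$ on $\mathbb Z_P$, then*
$$\big\|\tfrac34u-c\otimes x\big\|_1\ge\max\{0.14,\ 0.75-0.6\|x\|_1\}.$$

*Proof.* **Step 1: choice of the points.** The number of $s\in\mathbb Z^D$ with $\|s\|_1\le D$ is at most $2^D\sum_s2^{-\|s\|_1}=6^D$. Choose the $g_i$ independently and uniformly, and put $\pi(s)=\sum_is_ig_i$. Each such $s\ne0$ has $\pi(s)=0$ with probability $1/P$. Since $4J+2\le D$, some choice makes $\pi$ injective on $\{\|s\|_1\le2J+1\}$. Fix that choice.

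**Step 2: the second bound.** Let $f$ equal $1$ at the $g_i$, $-1$ at $0$, and zero elsewhere. Then $\langle f,w\rangle=1/2$. For $s\ne0$, injectivity shows that at most two indices $i$ have $f[s+g_i]\ne0$. Hence $|\langle f,S_sw\rangle|\le\frac14+\frac3{2D}\le\frac12$. It follows that $|\langle f,c\otimes x\rangle|\le0.6\|x\|_1$, whereas $\langle f,\frac34u\rangle=0.75$.

**Step 3: approximate eigenfunctions.** We construct functions $\phi_z$ on $\mathbb Z_P$ that are polynomial in $z\in\mathbb C$. With $\lambda(z)=(1+3z)/4$, they will satisfy, for $|z|\le4/5$ and all $s$,
$$\phi_z[0]=1,\qquad\|\phi_z\|_\infty\le1,\qquad\Big|\sum_tw[t]\phi_z[s+t]-\lambda(z)\phi_z[s]\Big|\le2(0.9)^J.\tag{2.7}$$

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb Z^D$. For $v\in\mathbb Z_{\ge0}^D$, let $q(v)$ count its non-zero coordinates. Define $F_j(v)$ for $0\le j\le J$ as follows. Set $F_0(0)=1$, set $F_j(v)=0$ when $\|v\|_1>j$, and for $\|v\|_1\le j+1\le J$ set
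$$F_{j+1}(v)=\frac{DzF_j(v)-\sum_{i:v_i>0}F_j(v-\mathbf e_i)}{D-q(v)}.$$
Since $(0.8D+J)/(D-J)=17/19<0.9$, induction gives $|F_j(v)|\le(0.9)^j$. Put $F_j=0$ for $j>J$.

Write $s\in\mathbb Z^D$ as $s^+-s^-$, where $s^\pm\ge0$ have disjoint supports. Put $j=\|s^+\|_1$ and $v=s^-$, and define $\Phi_z[s]=F_j(v)$. Then
$$\sum_i\Phi_z[s+\mathbf e_i]=(D-q(v))F_{j+1}(v)+\sum_{i:v_i>0}F_j(v-\mathbf e_i).$$
By construction, the defect $\frac1D\sum_i\Phi_z[s+\mathbf e_i]-z\Phi_z[s]$ vanishes unless $j=J$. When $j=J$, its modulus is at most $2(0.9)^J$. Both $\Phi_z$ and the defect are supported in $\{\|s\|_1\le2J+1\}$, where $\pi$ is injective. Hence $\phi_z[t]=\sum_{\pi(s)=t}\Phi_z[s]$ satisfies (2.7).

**Step 4: the first bound.** Suppose $\|\frac34u-c\otimes x\|_1<0.14$. The identity
$$\delta+4c\otimes(x-\delta)=4\big(c\otimes x-\tfrac34u\big)-4(c-w)$$
shows that its left side has norm below $0.96$. By the Neumann series, $c$ has a convolution inverse $h$ with $\|h\|_1\le100(K+1)\le200K$.

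Put $Y_z[s]=\sum_th[t]\phi_z[s+t]$. Then $\sum_tc[t]Y_z[s+t]=\phi_z[s]$. Replace $c$ by $w$ in this sum and apply (2.7). Since $2(0.9)^J\|h\|_1\le1/10$, we obtain
$$|\phi_z[s]-\lambda(z)Y_z[s]|\le\tfrac1{10}\|Y_z\|_\infty+\tfrac1{10}\qquad(|z|\le4/5).\tag{2.8}$$
On the circle $|z|=4/5$ we have $|\lambda(z)|\ge7/20$, so (2.8) gives $\|Y_z\|_\infty\le4.4$. Each $Y_z[s]$ is a polynomial in $z$. By the maximum principle, the same bound holds at $z=-1/3$. There $\lambda(z)=0$, and (2.8) with $s=0$ gives $1\le0.54$, a contradiction. ∎

**The cycle of instances.** Let $K=B/\epsilon$ and $m=\lceil10/\epsilon\rceil$, and take $D$ from Lemma 2.4. Since $m+1\le6^D$, Chebyshev's prime estimate provides $m+1$ distinct primes $P_t$ in $(6^D,6^{3D}]$. We index them by $t\in\mathbb Z_{m+1}$ and call their product $Q$.

For each $t$, take the points of Lemma 2.4 in $\mathbb Z_{P_t}$. By the Chinese remainder theorem, lift them to integers in $[0,Q)$ divisible by all the other primes. Let $u_t$ be uniform on these lifts, and define
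$$w_t=\tfrac14\delta+\tfrac34u_t,\qquad a^{(t)}=\frac1m\sum_{j=1}^mw_t\otimes w_{t-1}\otimes\cdots\otimes w_{t-j+1}.$$
These kernels are supported in $[0,mQ)$, and $\log(mQ)=O(\epsilon^{-1}\log(B/\epsilon))$. They therefore belong to $\Omega_k$ under the hypotheses of Theorem 1.4. They have three properties.

1. As in the usual Cesàro averaging argument, all but the end terms cancel, so
$$\|a^{(t+1)}-a^{(t)}\otimes w_{t+1}\|_1\le2/m\le0.2\epsilon.\tag{2.9}$$
2. Modulo $P_t$, the kernel $a^{(t-1)}$ folds to $\delta$, and $a^{(t)}$ folds to the vector $w$ of Lemma 2.4.
3. The kernels are rearrangements of one another. Indeed, a sum of one point from each $\operatorname{supp}w_t$ determines its summands through its residues. Cyclically relabeling the indices $t$ then matches the entries of consecutive kernels.

Instance $t$ has true kernel $a^{(t)}$, and
$$x_0=(1-4\epsilon)\delta+4\epsilon S_L\delta,\qquad b_t=a^{(t)}\otimes x_0-\epsilon S_La^{(t-1)}.$$
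Its noise has norm exactly $\epsilon$.

**Lemma 2.5.** *Let $n\ge1000Bk/\epsilon$. If $(a,x)$ is feasible for instance $t$ and satisfies (1.4), then some pair $(a,\tilde x)$ is feasible for instance $t+1$ and has $\|\tilde x\|_1\le\|x\|_1-0.3\epsilon$.*

*Proof.* Align the pair, so that $\|c-a^{(t)}\|_1\le1/10$. Apply Lemma 2.2 with
$$y_1=(1-4\epsilon)a^{(t)},\qquad y_2=4\epsilon\big(a^{(t)}-\tfrac14a^{(t-1)}\big).$$
This gives
$$e_1+e_2\le\|b_t-c\otimes x\|_1+0.02\epsilon\le1.02\epsilon.\tag{2.10}$$
Fold modulo $P_t$. By property 2, $y_2/(4\epsilon)$ becomes $\frac34u$, and $c$ becomes a vector within $1/10$ of $w$. Since $\|x_2\|_1/(4\epsilon)\le K$, Lemma 2.4 yields
$$e_2\ge0.56\epsilon,\qquad e_2\ge3\epsilon-0.6\|x_2\|_1.\tag{2.11}$$
Combining this with (2.10) gives $e_1\le0.46\epsilon$ and $\|x_2\|_1\ge3.3\epsilon$.

Let $x'$ be the vector $x_1\otimes w_{t+1}+3\epsilon S_Lu_{t+1}$, folded modulo $n$. Then
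$$\|x'\|_1\le\|x_1\|_1+3\epsilon\le\|x\|_1-0.3\epsilon.$$
By (2.9), $b_{t+1}$ is within $0.2\epsilon$ of
$$(1-4\epsilon)\,a^{(t)}\otimes w_{t+1}+3\epsilon\,S_L(a^{(t)}\otimes u_{t+1}).$$
Consequently,
$$\|b_{t+1}-c\otimes x'\|_1\le0.2\epsilon+e_1+3\epsilon\|a^{(t)}-c\|_1\le e_1+0.5\epsilon\le\epsilon.\tag{2.12}$$
Undoing the alignment gives $\tilde x$. ∎

*Proof of Theorem 1.4.* Let $V_t$ be the infimum of (1.1) for instance $t$. Let $U_t$ be the infimum over the feasible pairs that satisfy (1.4). Both are finite, because the truth is such a pair and $\psi\ge0$. Lemma 2.5 gives $V_{t+1}\le U_t-0.3\epsilon$. Summing around the cycle,
$$\sum_t(U_t-V_t)\ge0.3\epsilon(m+1).$$
Some $t$ therefore has $U_t-V_t\ge0.3\epsilon$. ∎

*Remark 2.6.* Theorem 1.4 also holds for the variational model
$$\min_{a\in\Omega_k,\,x}\ \|x\|_1+\psi(a)+\lambda\|b-a\otimes x\|_1,\qquad\lambda\ge2.$$
The first inequality in (2.10), the bounds (2.11), and the bound $e_1+0.5\epsilon$ in (2.12) do not use feasibility. They show that passing to $x'$ lowers the cost by at least
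$$\|x_2\|_1-3\epsilon+\lambda(e_2-0.52\epsilon)\ge\|x_2\|_1+2e_2-4.04\epsilon\ge0.96\epsilon.$$
The sum around the cycle is then taken as before.

### 2.5. Model (1.1) with an arbitrary penalty: competitive pairs.

Here a cycle of length two suffices. We construct two distant kernels, each of which is almost a blur of the other.

**Lemma 2.7.** *Let $m,D$ be integers with $D$ even, $2\le D\le m$, and $k\ge2m(14m/D)^{2D}$. There are $a,a',w\in\Omega_k$ with*
$$a'=a\otimes w,\qquad\|a-a'\otimes w\|_1\le\frac2m,\qquad d(a,a')\ge\frac1{12}\sqrt{\frac Dm}.$$

*Proof.* On $\mathbb Z^D$, let $W$ be uniform on the coordinate vectors. Put
$$A=\frac1m\sum_{j=0}^{m-1}W^{\otimes2j},\qquad A'=A\otimes W.$$
Then $\|A-A'\otimes W\|_1\le2/m$.

The set $T=\{s\in\mathbb Z_{\ge0}^D:\|s\|_1\le4m\}$ has $N=\binom{4m+D}D\le(14m/D)^D$ elements. Choose $g_1,\dots,g_D$ independently and uniformly from $\{1,\dots,N^2\}$, and put $\pi(s)=\sum_is_ig_i$. Two given points of $T$ collide with probability at most $N^{-2}$, so some choice makes $\pi$ injective on $T$. Let $a,a',w$ be the images of $A,A',W$ under $\pi$. They lie in $\Omega_k$ and satisfy the first two claims.

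Let $\eta=d(a,a')$, and assume $\eta<2$. A best shift $j$ makes the supports meet, say $\pi(s_0)=\pi(s_0')+j$. Any other coincidence $\pi(s)=\pi(s')+j$ gives $\pi(s+s_0')=\pi(s'+s_0)$. This holds in $\mathbb Z$ because $n\ge2k$. Injectivity then gives $s-s'=v$, where $v=s_0-s_0'$. Hence $\eta=\|A-S_vA'\|_1$.

The coordinate sum of $v$ is odd. As $D$ is even, its coordinates are not all equal, and we may assume $h=v_1-v_2\ne0$. Let $\mu,\mu'$ be the distributions of $s_1-s_2$ under $A,A'$. Both are symmetric about zero. Therefore $\|\mu-S_{\pm h}\mu'\|_1\le\eta$, and (2.1) gives
$$2\|\mu\|_\infty\le\|\mu-S_{2h}\mu\|_1\le2\eta.$$
The variance of $\mu$ is at most $4m/D$. By Chebyshev's inequality, $\mu$ puts mass at least $3/4$ on the integers of modulus at most $4\sqrt{m/D}$. There are at most $9\sqrt{m/D}$ of these, so $\|\mu\|_\infty\ge\frac1{12}\sqrt{D/m}$. ∎

*Proof of Theorem 1.6.* Put $m=\lceil4/\epsilon\rceil\le5/\epsilon$ and $\Lambda=\log(e/\tau)\ge1$. For a small absolute constant $c_1$, set
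$$D_*=c_1\frac{\log k}\Lambda,\qquad D=\max\{2,\ 2\lfloor D_*/2\rfloor\}.$$
Then $D_*/2\le D\le m$.

We check the size condition of Lemma 2.7. If $D=2$, it holds for large $k$ because $m\le5k^{1/6}$. Otherwise $D\le D_*\le m$. Since $y\mapsto y\log(14m/y)$ increases on $(0,m]$,
$$2D\log\frac{14m}D\le\frac{2c_1\log k}\Lambda\log\frac{70\Lambda}{c_1\tau}\le2c_1\Big(\log\frac{70}{c_1}+2\Big)\log k\le\frac12\log k.$$
Also $2m\le\sqrt k$ for large $k$. The lemma therefore applies, and gives $d(a,a')\ge c_0\sqrt{\tau/\Lambda}$.

Of the two kernels, take one with the larger penalty as $a_0$, and let $b=a_0$. Pair the other with $x=(1-\epsilon/2)w$. The residual is at most $2/m+\epsilon/2\le\epsilon$, and $\|x\|_1<1$. ∎

## 3. Conclusion.

For separated sources and kernel error measured in $\ell_1$, the model of [12] tolerates worst-case noise of order $k^{-2/3}$. Changing its kernel penalty raises this to order $1/\log k$. For minimizers with bounded signal norm, no penalty gains more than a further factor of order $\log\log k$, although the data permit a tolerance independent of $k$.

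The general lower bounds are asymptotic. They use highly structured kernels, whose length in Theorem 1.4 is at least exponential in $1/\epsilon$, and they do not predict performance on typical photographs. Two gaps remain: the factor $\log\log k$ between Theorems 1.3 and 1.4, and the factor $\sqrt{\log(e/\tau)}$ between Theorems 1.3 and 1.6.
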